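# LOCAL EXCESS MASS AND ROLLING BALLS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We consider a bounded density with respect to the standard Gaussian measure on $\mathbf R^d$ that jumps by a fixed amount at the boundary of a level set, along both sides of which a ball of radius $r$ can roll. The minimax risk for estimating this set in measure from $n$ observations is determined up to constants that do not depend on the dimension. For $(d+1)^2\le n\le e^d$ and $r\le c\sqrt d$, it is of order
$$\min\Big\{1,\ \frac d{r^2}\,\frac{\log(ed/\log n)}{\log n}\Big\}.$$
An estimator is introduced that attains this order up to a factor $(\log\log n)^2$, does not use $r$, and is computed in $O(dn^2)$ operations. It alternates Gaussian smoothing with one-dimensional local excess mass problems. If $r$ is a fixed fraction of $\sqrt d$, any fixed accuracy is thus reached with sample size and running time polynomial in $d$. The upper bounds extend to arbitrary level sets, at the price of the measure that granulometric smoothing removes.

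*Key words and phrases.* Granulometry, rolling condition, level sets, excess mass, minimax risk, curse of dimensionality.

## 1. Introduction

An estimator of a multivariate set has to be accurate and it has to be computable. Both demands become severe when there are many variables.

The excess mass method of Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995) illustrates the tension. It locates the jump of a density more precisely than a smoothed density estimate does, but it calls for an optimization over a class of sets. Walther (1997) proposed to work with the sets along whose boundary a ball of radius $r$ rolls freely on both sides. For smooth densities he obtained an estimator that costs $O(dn^2)$ operations, and he stressed that the dimension enters this cost linearly. For densities with a jump and $d>2$, he obtained the minimax rate $n^{-2/(d+1)}$ of Mammen and Tsybakov (1995) up to logarithms, by a search over all subsets of a part of the sample.

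This leaves open whether the rolling condition permits estimation that is both fast and accurate when $d$ is large. The rate $n^{-2/(d+1)}$ gives no answer. It is an asymptotic statement for fixed $d$, and it stays above $e^{-2}$ for all $n\le e^d$.

This paper answers the question for densities with respect to the standard Gaussian measure. A Gaussian sample has radius about $\sqrt d$, so $r/\sqrt d$ is the size of the rolling ball relative to the data. Let $k$ be the largest degree for which the space of polynomials has dimension at most $\sqrt n$. For bounded densities with a jump of fixed size, $(d+1)^2\le n\le e^d$ and $r\le c\sqrt d$, we show that the minimax risk is of order $\min\{1,d/(r^2k)\}$. The main result is an $O(dn^2)$ algorithm that attains this risk up to a factor $\log^2(ek)$. For a small fixed ratio $r/\sqrt d$, a small fixed accuracy $\varepsilon$ and large $d$, the algorithm needs
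$$d^{\,O(\varepsilon^{-1}\log^2(1/\varepsilon))}$$
observations and operations, while every estimator needs $d^{\,\Omega(1/\varepsilon)}$ observations.

The algorithm rests on the following observation. If a rough estimate of the set is smoothed, the contours of the result may be displaced from the true boundary, but they are nearly parallel to it. In a smaller neighborhood it therefore suffices to maximize the excess mass over these contours. This is a one-dimensional search, and it halves the error until the curvature of the boundary takes over.

Section 2 gives two geometric results. Section 3 describes the algorithm and states the minimax theorem. Section 4 discusses earlier work, applications and limitations. The proofs are in Section 5.

## 2. The geometry of rolling in high dimensions

Throughout, $\gamma$ is the standard Gaussian measure and $B(x,r)$ is an open ball. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Put
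$$K=K(r)=(1+d/r^2)^{1/2},\qquad D_k=\binom{d+k}{k}=\prod_{i=1}^k(1+d/i).$$
Thus $D_k$ is the dimension of the space of polynomials of degree at most $k$.

The granulometry $\Psi_r(S)$ is the union of the balls $B(x,r)$ contained in $S$. The *defect* of $S$ is the measure that a ball of radius $r$ reaches from neither side:
$$\Delta_r(S)=1-\gamma(\Psi_r(S))-\gamma(\Psi_r(S^c)).$$

Let $\mathcal G(r)$ consist of the closed sets $S$ such that each $b\in\partial S$ has a unit vector $v$ with $B(b+rv,r)\subset S$ and $B(b-rv,r)\subset S^c$. This is the rolling condition of Walther (1997, 1999), without compactness. If $S\in\mathcal G(r)$, then $\Delta_r(S)=0$. Indeed, a point at distance in $(0,r)$ from $\partial S$ lies in one of the two balls at its nearest boundary point, and $\partial S$ is a null set by the Lebesgue density theorem.

**THEOREM 1.** *For every Borel set $S\subset\mathbf R^d$, every $r>0$ and every integer $k\ge1$, there is a polynomial $p$ of degree at most $k$ with*
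$$\gamma(S\,\triangle\,\{p>0\})\lesssim\Delta_r(S)+K^2/k.$$

The next theorem shows that $\mathcal G(r)$ is about as rich as Theorem 1 allows.

**THEOREM 2.** *There are absolute constants $c,d_0$ with the following property. If $d\ge d_0$, $1\le r\le c\sqrt d$ and $1\le k\le d^2$, then $\mathcal G(r)$ contains at least $\exp(D_k^{1/16})$ sets of measure $1/2$, any two of which satisfy*
$$\gamma(S\triangle S')\ge c\min\{1,d/(r^2k)\}.$$

## 3. Estimating level sets

We observe $n\ge(d+1)^2$ independent points from a distribution $F$ with density $f$ with respect to $\gamma$. The target is $L=\{f\ge\lambda\}$. Let $k=k(n,d)$ be the largest integer $k\le d$ with $D_k\le\sqrt n$, and put $\ell=\log(ek)$. Then $k\ge1$ and $n\ge4^k$.

If $n\le e^d$, then $k<d$. The inequalities $(1+d/k)^k\le D_k\le(1+d/k)^{3k}$ and $D_{k+1}\le D_k^2$ then give
$$(1+d/k)^{2k}\le n\le(1+d/k)^{12k},\qquad\text{hence}\qquad k\asymp\frac{\log n}{\log(ed/\log n)}.\tag{1}$$

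### 3.1. The local excess mass estimator

Call $(X,Y)$ a *$t$-pair* if $Y=e^{-t}X+(1-e^{-2t})^{1/2}Z$ with independent standard Gaussian vectors $X,Z$. Such a pair is exchangeable, and $P_th(Y)=\mathbb E[h(X)\mid Y]$ defines the Ornstein–Uhlenbeck semigroup. In terms of the orthonormal Hermite polynomials $p_\nu$, its kernel truncated at degree $k$ is
$$\Gamma_t(x,y)=\sum_{|\nu|\le k}e^{-t|\nu|}p_\nu(x)p_\nu(y).$$

The estimator has one parameter $A\ge1$, which should bound the ratio of the height of $f$ to the size of its jump. With a sufficiently large absolute constant $C_0$, set
$$t=5\ell/k,\qquad T=C_0A^2\ell t,\qquad J=\lceil\log_2k\rceil+1,\qquad N=\lfloor n/J\rfloor.$$
Let $\mathcal T$ consist of $\pm\infty$ and the multiples of $k^{-2}$ in $[-1,2]$. Start with $q_1=0$. Round $j=1,\dots,J$ has two steps.

(i) *Choose a contour locally.* Take $N$ unused observations $X_i$ and simulate $N$ points $U_i$ from $\gamma$. Put
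$$\hat E_\tau(y)=\frac1N\sum_{i=1}^N\Big(1\{q_j(X_i)>\tau\}\,\Gamma_t(y,X_i)-\lambda\,1\{q_j(U_i)>\tau\}\,\Gamma_t(y,U_i)\Big).$$
This estimates the excess mass of $\{q_j>\tau\}$ near $y$. Let $\hat\tau_j(y)$ be its smallest maximizer over $\tau\in\mathcal T$.

(ii) *Smooth at the larger scale.* Simulate $N$ independent $t$-pairs $(V_i,Y_i)$ and put
$$q_{j+1}(x)=\frac1N\sum_{i=1}^N1\{q_j(V_i)>\hat\tau_j(Y_i)\}\,\Gamma_T(x,V_i).$$

Finally, draw one more standard Gaussian vector $Z$ and report
$$L_n=\big\{x:\ q_J(x)>\hat\tau_J\big(e^{-t}x+(1-e^{-2t})^{1/2}Z\big)\big\}.$$

In the next theorem, arithmetic operations, elementary functions and the generation of a normal variate have unit cost.

**THEOREM 3.** *Suppose that $f\le M$ and $0<\lambda\le M$. Then, for every $r>0$,*
$$\mathbb E\,\gamma(L_n\triangle L)\lesssim\gamma\big(|f-\lambda|<M/A\big)+A\,\Delta_r(L)+A^3\,\frac{K^2\ell^2}{k}.$$
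*The estimator is computed in $O(dn^2)$ operations, after which membership of a point in $L_n$ is decided in $O(dn)$ operations.*

**REMARK 1.** If $|f-\lambda|\ge M/A$ and $L\in\mathcal G(r)$, only the last term remains. No smoothness of $f$ is needed on either side of the boundary. Since $L_n$ does not depend on $r$, the bound may be minimized over $r$ for any level set.

### 3.2. The minimax risk

Write $H(S)=F(S)-\lambda\gamma(S)$, and let $F_n$ be the empirical measure. Let $\tilde L_n$ maximize $F_n-\lambda\gamma$, to within $1/n$, over the sets $\{p>0\}$ with $p$ a polynomial of degree at most $k$ with rational coefficients. We make no computational claim for $\tilde L_n$. The minimax risk is taken over the following model, in which $0<\eta\le1$.

**ASSUMPTION J.** $\lambda=1$, $f\le2$, $|f-1|\ge\eta$ and $L\in\mathcal G(r)$.

**THEOREM 4.** (a) *If $f\le M$ and $0<\lambda\le M$, then for all Borel sets $S$ and all $r>0$,*
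$$H(S)-\mathbb EH(\tilde L_n)\lesssim M\big(\Delta_r(S)+K^2/k\big).$$

(b) *If $(d+1)^2\le n\le e^d$ and $0<r\le c\sqrt d$, then*
$$c\min\Big\{1,\frac d{r^2k}\Big\}\le\inf_{\hat L}\sup_f\mathbb E\,\gamma(\hat L\triangle L)\le\frac C\eta\min\Big\{1,\frac d{r^2k}\Big\}.$$
*The supremum is over the densities satisfying Assumption J. The infimum is over all estimators, randomized or not.*

**REMARK 2.** For fixed $\eta$ and $A=2/\eta$, the estimator $L_n$ is therefore minimax up to a factor $\ell^2\lesssim(\log\log n)^2$, simultaneously for all $r$ in the range of part (b).

**REMARK 3.** Part (b) locates the curse of dimensionality. Fix $\eta$ and a small accuracy. A sample of size polynomial in $d$ suffices exactly when $r/\sqrt d$ stays bounded away from zero. With $n=\lfloor e^d\rfloor$ observations, the risk is still of order $\min\{1,r^{-2}\}$.

## 4. Comparison with other work and applications

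The results of Mammen and Tsybakov (1995), Tsybakov (1997), Walther (1997), Rodríguez-Casal (2007) and Bolón, Crujeiras and Rodríguez-Casal (2024) concern a fixed dimension. They do not describe the range $n\le e^d$. Caragea, Petersen and Voigtlaender (2020) avoid the curse of dimensionality by a Fourier condition of Barron type on the boundary. Level sets relative to a reference probability measure are a standard formulation of anomaly detection; see Steinwart, Hush and Scovel (2005).

The closest work is the theory of learning by Gaussian surface area, due to Klivans, O'Donnell and Servedio (2008) and extended to truncated samples by Kontonis, Tzamos and Zampetakis (2019). For classes of surface area at most $s$, Pesenti, Slot and Wiedmer (2026) obtain accuracy $\varepsilon$ with degree $O(s^2\varepsilon^{-2}\log(1/\varepsilon))$. They too use the truncated Ornstein–Uhlenbeck kernel. For unions of balls, Jog (2020) bounds the surface area with a constant exponential in $d$.

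Inequality (6) below shows that rolling on both sides gives surface area $O(K)$. Even with this bound, the surface area method has an exponent of order $K^2/\varepsilon^2$, up to logarithms, while Theorems 3 and 4 show that the correct one is $K^2/\varepsilon$. The gain in Theorem 3 uses the jump. Under arbitrary label noise, statistical query algorithms need an exponent of order $\varepsilon^{-2}$ already for half-spaces [Diakonikolas, Kane, Pittas and Zarifis (2021)]. Rolling on both sides matters as well. Convex sets admit outer balls of every radius, yet learning them takes $2^{\Omega(\sqrt d)}$ examples [Klivans, O'Donnell and Servedio (2008)].

Several ideas are borrowed. Lemma 1 is a form of Ilmanen's insertion lemma [Bernard (2010)], proved by a convex envelope as in Azagra, Le Gruyer and Mudarra (2018). Lemma 2 uses the integration by parts of Malliavin calculus. Proposition 1 is in the spirit of De Giorgi's improvement of flatness, and it uses hypercontractivity as in the level-one inequality [O'Donnell (2014)]. Refining an estimate by localizing with the previous one appears in Polzehl and Spokoiny (2000) for images and in Awasthi, Balcan and Long (2017) for half-spaces.

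We mention two applications. First, suppose that a standard Gaussian vector is observed only when it falls in an unknown set $S$ with $\gamma(S)\ge\alpha$. Theorem 3 applies with $\lambda=1/2$, $M=1/\alpha$ and $A=2/\alpha$, and its first term vanishes.

Second, consider classification with Gaussian covariates $X_i$ and labels $y_i=\pm1$. Replace the summand in step (i) by $y_i1\{q_j(X_i)>\tau\}\Gamma_t(y,X_i)$. The proof of Theorem 3 applies unchanged, with $M=1$ and the regression function in place of $f-\lambda$. It thus covers label noise bounded away from $1/2$.

The results have limits. The reference measure is Gaussian and known, and Lebesgue measure on a bounded region is not covered. The estimators need not belong to $\mathcal G(r)$, and the constants from the proofs are large. We do not know whether the factor $\ell^2$ can be removed in polynomial time.

## 5. Proofs

Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\gamma)$ and $L^1(\gamma)$, and $W^{1,2}$ for the Gaussian Sobolev space. Matrices carry the Hilbert–Schmidt norm. Let $\nabla^*$ be the adjoint of $\nabla$ and $\mathcal L=\nabla^*\nabla$. Then $\mathcal Lp_\nu=|\nu|p_\nu$ and $P_t=e^{-t\mathcal L}$.

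We use three standard facts; see Nualart (2006), Chapter 1. They are the Poincaré inequality $\|u-\mathbb Eu\|\le\|\nabla u\|$, hypercontractivity $\|P_th\|\le\|h\|_{L^{1+e^{-2t}}}$, and the identity
$$\mathbb E[\nabla^*\xi\ \nabla^*\zeta]=\mathbb E\langle\xi,\zeta\rangle+\mathbb E\operatorname{tr}(\nabla\xi\,\nabla\zeta)\tag{2}$$
for vector fields in $W^{1,2}$. Finally, put $\omega(x)=(1+|x|)^{-2}$.

**LEMMA 1.** *Let $P,Q\subset\mathbf R^d$ satisfy $|a-b|\ge2r$ for $a\in P$ and $b\in Q$. Let $\Omega^+$ and $\Omega^-$ be the unions of the open balls of radius $r$ centered in $P$ and in $Q$. There is a $C^1$ function $g$ with $|g|\le r/2$, $|\nabla g|\le1$ and $\operatorname{Lip}(\nabla g)\le1/r$ such that:*

(a) *$g=r/2$ on $P$, $g=-r/2$ on $Q$, and $\pm g>0$ on $\Omega^\pm$;*

(b) *at each point of $\Omega=\Omega^+\cup\Omega^-$, either $|\nabla g|\ge1/2$ or $|g|>r/64$.*

*If $Q=-P$, then $g$ may be taken odd.*

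**PROOF.** Put $\pi_a(x)=(r^2-|x-a|^2)/(2r)$ and $\psi(x)=|x|^2/(2r)$. Define
$$g_-=\max\Big(-\frac r2,\ \sup_{a\in P}\pi_a\Big),\qquad g_+=\min\Big(\frac r2,\ \inf_{b\in Q}(-\pi_b)\Big).$$
Then $g_-\le g_+$, because $|x-a|^2+|x-b|^2\ge2r^2$. Moreover $g_-+\psi$ is convex and $g_+-\psi$ is concave.

Let $g+\psi$ be the convex envelope of $g_++\psi$, so that $g_-\le g\le g_+$. The second differences of $g_++\psi$ with step $h$ are at most $2|h|^2/r$. Shifting all points of a convex combination by $\pm h$ shows that the envelope inherits this bound. The second differences of $g$ are thus at most $|h|^2/r$ in absolute value, whence $g\in C^1$ and $\operatorname{Lip}(\nabla g)\le1/r$. If $Q=-P$, replace $g$ by $(g(x)-g(-x))/2$, which preserves these properties.

Part (a) follows from $g_-\le g\le g_+$. With $v=\nabla g(x)$ we have $r\ge g(x+rv)-g(x-rv)\ge r|v|^2$, so $|v|\le1$.

For (b), let $x\in B(a,r)$ with $a\in P$ and $g(x)\le r/64$. The function $g-\pi_a$ is nonnegative and has a $(2/r)$-Lipschitz gradient. Hence, at $x$,
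$$|\nabla g-\nabla\pi_a|^2\le4(g-\pi_a)/r\le1/16,\qquad|\nabla\pi_a|^2=1-2\pi_a/r\ge31/32.$$
This gives $|\nabla g(x)|\ge1/2$. The argument on $\Omega^-$ is the same. □

The *function associated with a set $S$* is obtained by taking for $P$ and $Q$ the centers of the balls of radius $r$ in $S$ and in $S^c$. Then $\gamma(\Omega^c)=\Delta_r(S)$, and $S$ agrees with $\{g>0\}$ on $\Omega$. Also $|\nabla^2g|^2\le d/r^2$ almost everywhere, so (2) gives $\|\mathcal Lg\|\le K$.

**LEMMA 2.** (a) *Suppose that $|\nabla G|\le1$ and $\operatorname{Lip}(\nabla G)\le1/r$, where $r=\infty$ is allowed. For $u\in W^{1,2}$ and $\delta>0$,*
$$\mathbb E\big[u^2\omega(G/\delta)|\nabla G|^2\big]\le\delta\|u\|\big(K\|u\|+2\|\nabla u\|\big).$$

(b) *Let $Z\sim\gamma$, let $Z_1$ be its component along a unit vector, and let $\beta\in\mathbf R$. If $\|u\|+\|\nabla u\|\le\theta$, then*
$$\mathbb P\big(|u(Z)|\ge\min\{1,|Z_1-\beta|\}\big)\lesssim\theta\,\omega(\beta)+\theta^2.$$

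**PROOF.** (a) By approximation we may take $u\in C_c^\infty$. Let $\Theta(x)=\int_0^x\omega(y/\delta)\,dy$, so that $|\Theta|\le\delta$. The left side equals
$$\mathbb E\big[\Theta(G)\nabla^*(u^2\nabla G)\big]=\mathbb E\big[\Theta(G)\,u\,\big(\nabla^*(u\nabla G)-\langle\nabla u,\nabla G\rangle\big)\big].$$
By (2), $\|\nabla^*(u\nabla G)\|\le K\|u\|+\|\nabla u\|$. Apply the Cauchy–Schwarz inequality.

(b) Let $G=Z_1-\beta$ and $0<\delta\le1$. The event is contained in the union of $\{|G|\le\delta\}$, $\{|u|\ge1\}$ and $\{|u|\ge|G|>\delta\}$. The first two have probabilities at most $C\delta\omega(\beta)^2$ and $\theta^2$. By (a), the third has probability at most $4\delta^{-2}\mathbb E[u^2\omega(G/\delta)]\lesssim\theta^2/\delta$. Take $\delta=\min\{1,\theta/\omega(\beta)\}$. □

The next lemma shows that the error of a polynomial approximation to $g$ need not concentrate near the boundary.

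**LEMMA 3.** *Let $g$ be as in Lemma 1. Let $\rho\ge1$ be bounded and Lipschitz with $|\nabla\rho|\le\sqrt k$. There is a polynomial $p$ of degree at most $k$ such that $u=(g-p)/\rho$ satisfies*
$$\|u\|+k^{-1/2}\|\nabla u\|\lesssim(K/k)\,\|1/\rho\|.$$

**PROOF.** Let $R=(I+\mathcal L/k)^{-1}$. For $a,b\in L^2(\gamma)$ put $a'=Ra$ and $b'=Rb$. Integration by parts gives
$$\mathbb E\big[b\,(\rho R-R\rho)a\big]=k^{-1}\mathbb E\big[a'\langle\nabla\rho,\nabla b'\rangle-b'\langle\nabla\rho,\nabla a'\rangle\big].$$
Since $\|Ra\|\le\|a\|$ and $\|\nabla Ra\|\le\sqrt k\|a\|/2$, the commutator $[\rho,R]$ has norm at most $1$. By Duhamel's formula, $[\rho,e^{isR}]$ has norm at most $|s|$. Fourier inversion then bounds $[\rho,\varphi(R)]$ for every $\varphi\in C^\infty[0,1]$, by a constant depending on $\varphi$ only. Consequently
$$\|\rho^{\pm1}\varphi(R)a\|\le C_\varphi\|\rho^{\pm1}a\|.\tag{3}$$
Here the plus sign uses $\rho\ge1$, and the minus sign follows by duality.

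Let $v$ be in the domain of $\mathcal L$. Integrating $\mathbb E[\rho^{\pm2}v\mathcal Lv]$ by parts and using $|\nabla\rho^{\pm1}|\le\sqrt k\rho^{\pm1}$, we get
$$\|\rho^{\pm1}\nabla v\|\lesssim\sqrt k\,\|\rho^{\pm1}v\|+k^{-1/2}\|\rho^{\pm1}\mathcal Lv\|.\tag{4}$$
For $\xi=\rho\nabla v$ we have $\nabla^*\xi=\rho\mathcal Lv-\langle\nabla\rho,\nabla v\rangle$ and $\operatorname{tr}((\nabla\xi)^2)\ge\frac12\rho^2|\nabla^2v|^2-2k|\nabla v|^2$. So (2) gives
$$\|\rho\nabla^2v\|\lesssim\|\rho\mathcal Lv\|+\sqrt k\,\|\nabla v\|.\tag{5}$$

Now let $\varphi$ vanish near $1$, and put $\varphi^\flat(s)=s\varphi(s)/(1-s)$. Given $a$, the function $v=\varphi^\flat(R)a/k$ solves $\mathcal Lv=\varphi(R)a$. By (3)–(5), $\|\rho\nabla v\|+\|\rho\nabla^2v\|\le C_\varphi\|\rho a\|$. Hence, by (2),
$$\mathbb E[a\,\varphi(R)\mathcal Lg]=\mathbb E[\mathcal Lv\,\mathcal Lg]=\mathbb E\langle\nabla v,\nabla g\rangle+\mathbb E\langle\nabla^2v,\nabla^2g\rangle\le C_\varphi K\|1/\rho\|\,\|\rho a\|.$$
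As $a$ is arbitrary, $\|\rho^{-1}\varphi(R)\mathcal Lg\|\le C_\varphi K\|1/\rho\|$.

Fix $\varphi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[2/3,1]$, and let $e=\varphi(R)g$. Then $p=g-e$ is a polynomial of degree less than $k$. We have $\mathcal Le=\varphi(R)\mathcal Lg$ and $ke=\varphi^\flat(R)\mathcal Lg$. The last estimate, applied to $\varphi$ and to $\varphi^\flat$, gives
$$k\|e/\rho\|+\|\mathcal Le/\rho\|\lesssim K\|1/\rho\|.$$
The gradient bound follows from (4). □

**PROOF OF THEOREM 1.** We may assume $K^2\le k$. Let $g$ be associated with $S$, and write $\Delta=\Delta_r(S)$. By Lemma 1(b), on $\Omega$ we have $\omega(g/\delta)\le4\omega(g/\delta)|\nabla g|^2+(64\delta/r)^2$. Since $1/r\le K$, Lemma 2(a) gives
$$\mathbb E\big[u^2\omega(g/\delta)1_\Omega\big]\lesssim\delta\|u\|\big(K\|u\|+\|\nabla u\|\big),\qquad0<\delta\le1/K.\tag{6}$$

Take $\rho=1+\sqrt k|g|$. By (6) with $u=1$ and $\delta=k^{-1/2}$,
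$$\|1/\rho\|^2\lesssim\Delta+K/\sqrt k.$$
Now let $p,u$ be as in Lemma 3, and put $\delta=K/k$. A point of $\Omega$ lies in $S\triangle\{p>0\}$ only if $|g-p|\ge|g|$. The indicator of this event is at most
$$4\omega(g/\delta)+\frac{4u^2\rho^2}{(\delta+|g|)^2}\le4\omega(g/\delta)+8\delta^{-2}u^2\omega(g/\delta)+8ku^2.$$
By (6) and Lemma 3, its integral over $\Omega$ is at most a constant times
$$K\delta+(\sqrt k\,\delta+k\delta^2)\|1/\rho\|^2\lesssim\frac{K^2}k+\frac K{\sqrt k}\Big(\Delta+\frac K{\sqrt k}\Big).$$
Adding $\gamma(\Omega^c)=\Delta$ completes the proof. □

The next result is the contraction behind the algorithm. The quantities $k,\ell,t,\mathcal T$ are those of Section 3.

**PROPOSITION 1.** *Suppose that $K^2T\le c$ and $\ell t\le cT$ for a sufficiently small $c$. Let $(X,Y)$ be a $t$-pair. For every Borel set $L$, every Borel function $a:\mathbf R^d\to[0,1]$ and every $q\in L^2(\gamma)$, there is a Borel map $\tau^*:\mathbf R^d\to\mathcal T$ with*
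$$\mathbb P\big(1\{q(X)>\tau^*(Y)\}\ne1_L(X)\big)\lesssim\sqrt{\frac{\ell t}T}\,\|a-1_L\|_1+\Delta_r(L)+K^2T+k^4\|q-P_Ta\|^2.$$

**PROOF.** Let $g$ be associated with $L$. Let $(X,X')$ be a $T$-pair such that $X'$ and $Y$ are independent given $X$. Put
$$w^2=1-e^{-2t},\qquad W^2=1-e^{-2(t+T)},\qquad\kappa=e^{-T}w/W.$$
Then $w\asymp\sqrt t$, $W\asymp\sqrt T$ and $\kappa\asymp\sqrt{t/T}$. We can write
$$X=e^{-t}Y+wZ,\qquad X'=e^{-t-T}Y+WZ',$$
where $Z,Z'$ are standard Gaussian vectors with correlation $\kappa$, jointly independent of $Y$. Define
$$v=\nabla g(e^{-t}Y),\qquad g_1=P_tg(Y),\qquad g_2=P_{t+T}g(Y).$$

We discard the four events
$$X\notin\Omega,\qquad|q-P_Ta|(X)>k^{-2},\qquad|Y|^2>d/T,\qquad|g_1-g_2|>\sqrt T.$$
Since $\|g_1-g_2\|\le T\|\mathcal Lg\|\le TK$, their probabilities sum to at most $\Delta_r(L)+k^4\|q-P_Ta\|^2+2K^2T$.

Condition on a value of $Y$ outside the last two events. The Lipschitz bound on $\nabla g$ gives
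$$\mathbb E\big[|\nabla g(X)-v|^2\mid Y\big]\lesssim K^2t,\qquad\mathbb E\big[|\nabla g(X')-v|^2\mid Y\big]\lesssim K^2T.\tag{7}$$
We bound the conditional probability of an error that occurs outside the first two events.

*Case 1: $|v|<1/4$ or $|g_1|>1$.* Take $\tau^*=-\infty$ if $g_1>0$, and $\tau^*=\infty$ otherwise. An error at $X\in\Omega$ implies $|g(X)-g_1|=|g(X)|+|g_1|$. By Lemma 1(b), either $|g(X)-g_1|>\min\{1,r/64\}$ or $|\nabla g(X)-v|>1/4$. The conditional variance of $g(X)$ is at most $w^2$. By Chebyshev's inequality and (7), the error has conditional probability $\lesssim K^2t$.

*Case 2: $|v|\ge1/4$ and $|g_1|\le1$.* Let $Z_1,Z_1'$ be the components of $Z,Z'$ along $v/|v|$. Put
$$\beta=-g_1/(w|v|),\qquad b=-g_2/(W|v|).$$
The function $g(X)/(w|v|)-(Z_1-\beta)$ of $Z$ has mean zero and gradient $(\nabla g(X)-v)/|v|$. The analogous statement holds for $X'$. So (7), the Poincaré inequality and Lemma 2(b) give
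$$\mathbb P\big(1\{g(X)>0\}\ne1\{Z_1>\beta\}\mid Y\big)\lesssim K\sqrt t\,\omega(\beta)+K^2t,\tag{8}$$
$$\mathbb P\big(1\{g(X')>0\}\ne1\{Z_1'>b\}\mid Y\big)\lesssim K\sqrt T.$$

Write $a(X')=1\{Z_1'>b\}+h(Z')$. Then $|h|\le1$ and $\|h\|_1\le m$, where
$$m=\mathbb E\big[\,|a(X')-1\{g(X')>0\}|\ \big|\ Y\big]+CK\sqrt T\ \ge\ 1/k.$$
With $\Phi$ the normal distribution function,
$$P_Ta(X)=\psi(Z_1)+\xi(Z),\qquad\psi(z)=\Phi\Big(\frac{\kappa z-b}{\sqrt{1-\kappa^2}}\Big)+\int h\,d\gamma,\qquad\xi=\sum_{i\ge1}\kappa^ih_i,$$
where $h_i$ is the Hermite component of $h$ of degree $i$. Hypercontractivity and $m\ge1/k$ give
$$\sum_i\ell^{-i}\|h_i\|^2\le m^{2/(1+1/\ell)}\le e^2m^2.$$
Since $\kappa^2\ell\le1/4$, it follows that
$$\|\xi\|^2\le\|\nabla\xi\|^2=\sum_ii\kappa^{2i}\|h_i\|^2\le e^2\kappa^2\ell m^2.$$

Next, $|\kappa\beta-b|=|g_2-e^{-T}g_1|/(W|v|)\lesssim1$. So $\psi$ is increasing, and $\psi'\ge c'\kappa$ on $[\beta-1,\beta+1]$ for an absolute $c'>0$. Let $\tau$ be a point of $\mathcal T$ nearest to $\psi(\beta)\in[-1,2]$. If $|q-P_Ta|(X)\le k^{-2}$, then $1\{q(X)>\tau\}=1\{Z_1>\beta\}$ unless
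$$\frac{|\xi(Z)|+2k^{-2}}{c'\kappa}\ge\min\{1,|Z_1-\beta|\}.$$
As $\kappa\gtrsim k^{-1/2}$, Lemma 2(b) applies to this event with $\theta=C\sqrt\ell\,m$.

If $\theta\le\omega(\beta)$, take $\tau^*=\tau$. The event then has probability $\lesssim\theta\omega(\beta)$. If $\theta>\omega(\beta)$, take the infinite threshold that predicts the more likely value of $1\{Z_1>\beta\}$. It fails with probability $\Phi(-|\beta|)\lesssim\omega(\beta)^2\le\theta\omega(\beta)$. Together with (8), the conditional error probability in Case 2 is thus at most a constant times
$$\sqrt\ell\,m\,\omega(\beta)+K^2t.\tag{9}$$

It remains to average (9) over $Y$. The function $P_tg$ satisfies the same derivative bounds as $g$. Also $\nabla P_tg(Y)=e^{-t}\mathbb E[\nabla g(X)\mid Y]$, which by (7) has length at least $1/8$ in Case 2. Therefore, in that case,
$$\omega(\beta)\le64\,\chi(Y),\qquad\text{where }\chi=\omega(P_tg/w)\,|\nabla P_tg|^2.$$
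Lemma 2(a) gives $\mathbb E\chi(Y)\le Kw$.

Given $X'$, the vector $Y$ is Gaussian with mean $y_0=e^{-t-T}X'$ and covariance $W^2I$. Apply Lemma 2(a) to $G(z)=P_tg(y_0+Wz)/W$, with $u=1$, $\delta=w/W$ and $r/W$ in place of $r$. Since $K(r/W)\lesssim1$, this yields $\mathbb E[\chi(Y)\mid X']\lesssim w/W$. Hence
$$\mathbb E[m\chi(Y)]\lesssim\sqrt{t/T}\,\big(\|a-1_L\|_1+\Delta_r(L)\big)+K^2\sqrt{tT}.$$
Multiplying by $\sqrt\ell$ and using $\ell t\le T$ proves the proposition. □

**PROOF OF THEOREM 3.** We may assume $K^2T\le c$, since otherwise the risk bound is trivial. For large $C_0$ we also have $\ell t\le cT$. Put $s=f-\lambda$, so that $|s|\le M$, and note that $M\ge1$.

Let $(X,Y)$ be a $t$-pair independent of the algorithm. With the output of round $j$ held fixed, define
$$a_j(x)=\mathbb P\big(q_j(x)>\hat\tau_j(Y)\mid X=x\big),$$
and put $\varepsilon_j=\mathbb E\|a_j-1_L\|_1$. Then $\mathbb E\gamma(L_n\triangle L)=\varepsilon_J$.

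Given $q_j$, the function $\hat E_\tau$ is unbiased for the part of degree at most $k$ of $E_\tau=P_t(s1\{q_j>\tau\})$. The omitted part has norm at most $Me^{-kt}\le Mk^{-5}$. The integrated variance is at most $2M^2D_k/N$, and $D_k/N\le2J2^{-k}\lesssim k^{-10}$. The same reasoning applies to $q_{j+1}$ given $a_j$. Thus
$$\mathbb E\|\hat E_\tau-E_\tau\|\lesssim Mk^{-5},\qquad\mathbb E\|q_{j+1}-P_Ta_j\|^2\lesssim k^{-10}.\tag{10}$$

Hold $q_j$ and the $\hat E_\tau$ fixed. For a map $\tau(\cdot)$ into $\mathcal T$, let $\mathcal E(\tau)$ be the event that $1\{q_j(X)>\tau(Y)\}\ne1_L(X)$. Then
$$\mathbb E\big[|s(X)|1_{\mathcal E(\tau)}\big]=\int_Ls\,d\gamma-\mathbb E\,E_{\tau(Y)}(Y).$$
Since $\hat\tau_j(y)$ maximizes $\hat E_\tau(y)$, the left side at $\hat\tau_j$ exceeds its value at any $\tau^*$ by at most $2\sum_{\tau\in\mathcal T}\|\hat E_\tau-E_\tau\|$. It follows that
$$\|a_j-1_L\|_1=\mathbb P(\mathcal E(\hat\tau_j))\le\gamma(|s|<M/A)+A\,\mathbb P(\mathcal E(\tau^*))+\frac{2A}M\sum_{\tau\in\mathcal T}\|\hat E_\tau-E_\tau\|.$$

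For $j\ge2$, take $\tau^*$ from Proposition 1 with $a=a_{j-1}$ and $q=q_j$. Now take expectations, using (10), $|\mathcal T|\lesssim k^2$ and $A\sqrt{\ell t/T}=C_0^{-1/2}$. For large $C_0$ this gives
$$\varepsilon_j\le\tfrac12\varepsilon_{j-1}+\gamma(|s|<M/A)+CA\big(\Delta_r(L)+K^2T\big).$$
Since $\varepsilon_1\le1$, $2^{1-J}\le1/k$ and $T=5C_0A^2\ell^2/k$, the risk bound follows.

For the cost, let $G(z)=\sum_\nu z^{|\nu|}p_\nu(x)p_\nu(y)$. Mehler's formula shows that $G(0)=1$ and
$$(1-z^2)^2G'(z)=\Big(dz(1-z^2)+(1+z^2)\langle x,y\rangle-z(|x|^2+|y|^2)\Big)G(z).$$
So the Taylor coefficients of $G$ obey a recursion of bounded length, and one kernel value costs $O(d+k)=O(d)$ operations. One value of $q_j$ costs $O(dN)$. Once the $X_i$ and $U_i$ are grouped according to the position of their $q_j$-values in $\mathcal T$, partial sums give $\hat\tau_j(y)$ in $O(dN+k^2)=O(dN)$ operations. A round thus costs $O(dN^2)$, and $JN^2\le n^2$. □

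We turn to the lower bounds, and write $m=d-1$ from now on. The sets of Theorem 2 come from random nodal domains in $\mathbf R^m$. These satisfy the rolling condition at most points, and one further coordinate serves to remove their singularities.

**LEMMA 4.** *Let $O\subset\mathbf R^m$ be disjoint from $-O$, and let $U=\Psi_s(O)$. There is $S\in\mathcal G(cs)$ in $\mathbf R^{m+1}$, with $\gamma(S)=1/2$, that contains $U\times[-cs,cs]$ and is disjoint from $(-U)\times[-cs,cs]$.*

**PROOF.** We shall take $S=\{G\ge0\}$ for an odd function $G$ with a null zero set. This gives $\gamma(S)=1/2$ at every scale, so we may assume $s=1$.

Let $P$ be the set of centers of the unit balls in $O$. Let $g$ be the odd function of Lemma 1 for $P$, $-P$ and radius $1$. By Lemma 1(b), the symmetric set
$$\Sigma=\{|g|\le1/128,\ |\nabla g|\le1/4\}$$
has distance at least $1/128$ from $U\cup(-U)$. Apply Lemma 1 to these two sets with radius $1/256$, then rescale and symmetrize. This gives an even function $\chi$ with values in $[0,1]$, equal to $1$ on $\Sigma$ and to $0$ on $U\cup(-U)$. It satisfies $|\nabla\chi|\le256$ and $\operatorname{Lip}(\nabla\chi)\le256^2$. With $\delta=2^{-12}$, put
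$$G(x,y)=g(x)+\chi(x)y+\operatorname{sign}(y)(|y|-\delta)_+^2.$$

Consider a zero of $G$. The last two terms have the sign of $y$ and $|g|\le1/2$, so $|y|\le1$. If $|y|\ge2\delta$, then $\partial_yG\ge2\delta$. If $|y|<2\delta$, then $|g(x)|\le1/128$. In that case either $x\in\Sigma$ and $\partial_yG\ge1$, or $|\nabla_xG|\ge1/4-512\delta=1/8$.

Thus $|\nabla G|\ge2\delta$ at every zero, while $\nabla G$ is $C$-Lipschitz on $\{|y|\le2\}$. By Taylor's formula, the two open balls of a small radius $c\le\delta$ that are tangent to the zero set at a given zero lie in $\{G>0\}$ and in $\{G<0\}$. Hence $S\in\mathcal G(c)$, and $\{G=0\}=\partial S$ is null. Finally, $G=g$ on $(U\cup(-U))\times[-\delta,\delta]$. □

For odd $j$, let $h_j(x)=\langle G_j,(x/|x|)^{\otimes j}\rangle$ on $\mathbf R^m\setminus\{0\}$, where the tensor $G_j$ has independent standard normal entries. This is an odd Gaussian field of unit variance.

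**LEMMA 5.** *Fix $x$ with $|x|\ge\sqrt m/2$. With probability at least $1-2e^{-m}$,*
$$|h_j(y)-h_j(x)-\langle\nabla h_j(x),y-x\rangle|\le Cj\,|y-x|^2/\sqrt m\qquad\text{for all }|y-x|\le\sqrt m/4.$$

**PROOF.** Let $\Theta(y)=(y/|y|)^{\otimes j}$ and $\sigma=\sqrt{m/j}$. Along a great circle, $\langle\Theta(\theta),\Theta(\theta')\rangle=\cos^j(\theta-\theta')$. This is the characteristic function of a sum of $j$ random signs, so the $i$th derivative in $\theta$ has norm at most $Cj^{i/2}$ for $i\le3$. The chain rule along lines, followed by polarization, bounds the operator norm of $D^i\Theta(y)$ by $C\sigma^{-i}$ for $i=1,2,3$ and $|y|\ge\sqrt m/4$.

For $0<s\le\sqrt m/4$ and $|v|\le1$, put
$$\Xi(s,v)=\frac{\Theta(x+sv)-\Theta(x)-sD\Theta(x)v}{s^2}=\int_0^1(1-z)D^2\Theta(x+zsv)[v,v]\,dz.$$
The two expressions show that $\Xi$ and $\partial_v\Xi$ have norm at most $C\sigma^{-2}$, and that $|\partial_s\Xi|\lesssim\min\{\sigma^{-3},\sigma^{-1}s^{-2}\}$. So $\Xi$ is $C\sigma^{-2}$-Lipschitz in the variable $(s/(\sigma+s),v)$, which ranges over a subset of $B(0,2)\subset\mathbf R^{m+1}$.

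The Sudakov–Fernique inequality and Gaussian concentration [Vershynin (2018)] now give $\sup|\langle G_j,\Xi\rangle|\le C\sigma^{-2}\sqrt m$ with the stated probability. □

**PROOF OF THEOREM 2.** Let $j$ be the largest odd integer not exceeding $c_1d/r^2$, for a small constant $c_1$. Replace $k$ by the smallest odd integer that is at least $\max\{j,k\}$, and put $\alpha=j/k$. It suffices to obtain separation $c\alpha$. Let $h_j$ and $h'$ be independent fields of degrees $j$ and $k$, and put $h=h_j+\alpha h'$.

Fix $x$ with $\sqrt m/2\le|x|\le2\sqrt m$. The vector $\nabla h(x)$ is an isotropic Gaussian vector in $x^\perp$, with variance at least $j/|x|^2$ per coordinate. So, with probability at least $1-Ce^{-cm}$, we have $|\nabla h(x)|\ge\sqrt j/4$ and the conclusion of Lemma 5 for both fields. The Taylor remainder of $h$ is then at most $2Cj|y-x|^2/\sqrt m$.

On this event, with $s=c\sqrt{m/j}$, the two closed balls of radius $s$ centered at $x\pm s\nabla h(x)/|\nabla h(x)|$ lie in $\{h\ge h(x)\}$ and $\{h\le h(x)\}$, respectively. Almost surely $h(x)\ne0$. Shifting the appropriate ball slightly shows that $x\in U\cup(-U)$, where $U=\Psi_s(\{h>0\})$. Hence
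$$\mathbb E\,\gamma\big(\mathbf R^m\setminus(U\cup(-U))\big)\le Ce^{-cm}.\tag{11}$$
For small $c_1$, the quantity $cs$ of Lemma 4 is at least $r\ge1$.

Suppose now that $S_1,\dots,S_N$ form an $\varepsilon$-net for the members of $\mathcal G(r)$ of measure $1/2$, with $\log N\le D_k^{1/16}$. Let $\sigma_i(x)$ be the Gaussian average of $2\cdot1_{S_i}(x,y)-1$ over $|y|\le1$. Let $I$ be the first index that minimizes $\|\sigma_i-\operatorname{sign}h\|_1$. Applying Lemma 4 to each realization of $h$, and using (11), we get
$$\mathbb E\|\sigma_I-\operatorname{sign}h\|_1\lesssim\varepsilon+e^{-cm}.\tag{12}$$

Let $\Lambda=\{|h_j|\le\alpha\}$. For fixed $x$, the variables $h_j(x)$ and $h'(x)$ are independent and standard normal. A standard normal $\zeta$ satisfies $\mathbb E[\zeta\operatorname{sign}(\zeta+z)]=2\Phi'(z)$. Therefore
$$\mathbb E\int_\Lambda h'\operatorname{sign}h\,d\gamma\ge c\alpha,\qquad\mathbb E\int_\Lambda h'^2\,d\gamma\le\alpha.\tag{13}$$

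For independent uniform unit vectors $\theta,\theta'$ in $\mathbf R^m$ and $d\ge4$,
$$\mathbb E\langle\theta,\theta'\rangle^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{m+2i}\le\prod_{i=1}^k\Big(1+\frac d{4i}\Big)^{-1}\le D_k^{-1/4}.$$
Given $h_j$, each integral $\int_\Lambda h'\sigma_i\,d\gamma$ is thus a centered Gaussian variable with variance at most $D_k^{-1/8}$. The expected maximum of these $N$ variables is at most $\sqrt2D_k^{-1/32}$. By (12), (13) and the Cauchy–Schwarz inequality,
$$c\alpha-\sqrt2D_k^{-1/32}\le\mathbb E\int_\Lambda h'(\operatorname{sign}h-\sigma_I)\,d\gamma\lesssim\sqrt{\alpha(\varepsilon+e^{-cm})}.$$

Now $\alpha\ge1/k$, $k\le d^2+1$ and $D_k\ge\max\{d,2^{\min(k,d)}\}$. So $D_k^{-1/32}$ and $e^{-cm}$ are $o(\alpha)$ as $d\to\infty$, uniformly in $k$. It follows that $\varepsilon\ge c\alpha$ for $d\ge d_0$. A maximal $(c\alpha/2)$-separated family is a net, and so it has more than $\exp(D_k^{1/16})$ members. □

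**PROOF OF THEOREM 4.** (a) The sets $\{p>0\}$ form a class of Vapnik–Chervonenkis dimension at most $D_k$. The expected supremum of $|F_n-F|$ over it is therefore at most $C\sqrt{D_k/n}\le C2^{-k/2}$ [Vershynin (2018), Chapter 8]. Also $|H(S)-H(S')|\le M\gamma(S\triangle S')$. The restriction to rational coefficients is harmless, since a nonzero polynomial has a null zero set. The claim now follows from Theorem 1.

(b) The upper bound follows from (a), because $H(L)-H(S)\ge\eta\gamma(L\triangle S)$.

For the lower bound, assign to each $S\in\mathcal G(r)$ of measure $1/2$ the density equal to $1+\eta$ on $S$ and to $1-\eta$ elsewhere. It satisfies Assumption J, and its Kullback–Leibler divergence from $\gamma$ is at most $\log2$.

Choose an absolute integer $j_0$ with $\sum_{i\le j_0}1/i\ge384$. By (1) and the inequality $1+x/i\ge(1+x)^{1/i}$,
$$D_{j_0k}\ge\prod_{i=1}^{j_0}\Big(1+\frac d{ik}\Big)^k\ge(1+d/k)^{384k}\ge n^{32}\ge(4n)^{16}.$$
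For $d$ larger than an absolute constant, apply Theorem 2 with degree $j_0k$ and radius $\max\{r,1\}$. Since $k\le d$, it gives at least $e^{4n}$ sets in $\mathcal G(r)$ at mutual distance at least $c\min\{1,d/(r^2k)\}$. By Fano's inequality, every procedure for identifying one of them errs with average probability at least $1-(n+1)(\log2)/(4n)\ge1/2$. This proves the lower bound for such $d$.

In the remaining dimensions $n\le e^d$ is bounded. Take two half-spaces through the origin at distance $1/(2n)$. The corresponding samples are within total variation distance $1/2$, so the risk is at least $c/n$, which is bounded below by an absolute constant. □

## References

AWASTHI, P., BALCAN, M. F. and LONG, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* **63** Art. 50.

AZAGRA, D., LE GRUYER, E. and MUDARRA, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274** 3003–3032.

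BERNARD, P. (2010). Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Semin. Mat. Univ. Padova* **124** 221–229.

BOLÓN, D., CRUJEIRAS, R. M. and RODRÍGUEZ-CASAL, A. (2024). Granulometric smoothing on manifolds. arXiv:2407.07559.

CARAGEA, A., PETERSEN, P. and VOIGTLAENDER, F. (2020). Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.

DIAKONIKOLAS, I., KANE, D. M., PITTAS, T. and ZARIFIS, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *Proc. 34th Conference on Learning Theory*.

HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

JOG, V. (2020). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.

KLIVANS, A. R., O'DONNELL, R. and SERVEDIO, R. A. (2008). Learning geometric concepts via Gaussian surface area. In *Proc. 49th IEEE Symposium on Foundations of Computer Science* 541–550.

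KONTONIS, V., TZAMOS, C. and ZAMPETAKIS, M. (2019). Efficient truncated statistics with unknown truncation. arXiv:1908.01034.

MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

NUALART, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

O'DONNELL, R. (2014). *Analysis of Boolean Functions.* Cambridge Univ. Press.

PESENTI, L., SLOT, L. and WIEDMER, M. (2026). Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

POLONIK, W. (1995). Measuring mass concentrations and estimating density contour clusters—an excess mass approach. *Ann. Statist.* **23** 855–881.

POLZEHL, J. and SPOKOINY, V. G. (2000). Adaptive weights smoothing with applications to image restoration. *J. Roy. Statist. Soc. Ser. B* **62** 335–354.

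RODRÍGUEZ-CASAL, A. (2007). Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.* **43** 763–774.

STEINWART, I., HUSH, D. and SCOVEL, C. (2005). A classification framework for anomaly detection. *J. Mach. Learn. Res.* **6** 211–232.

TSYBAKOV, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

WALTHER, G. (1997). Granulometric smoothing. *Ann. Statist.* **25** 2273–2299.

WALTHER, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* **22** 301–316.
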